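# Dynamic Assortments and the Value of Finer Sales Data: A Proof by One Induction

Claude

*Autonomous unpublished manuscript*

Why does a firm that is learning consumer tastes never gain from an assortment less informative than the myopically optimal one? Ulu, Honhon, and Alptekinoğlu (2012) proved this property for a finite-horizon Bayesian model with finitely many consumer locations and arrivals that do not depend on the assortment. They also showed that censoring cannot raise the optimal profit. Their argument combines convexity of the value functions, a convex-order comparison of posteriors, and a further induction. We obtain both conclusions, in the same model and for every prior, from a single short induction in which the better-informed firm copies the other firm's assortment for one period. The proof uses only elementary conditioning and the definition of a maximum. It needs no convexity, Jensen's inequality, likelihood formulas, or verification theorem for the dynamic program.

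*Subject classifications:* Bayesian dynamic programming; assortment planning; censored observations; value of information.

## 1. Introduction

A retailer's assortment determines both what it earns and what it learns. When one product serves two kinds of consumers, its sales reveal only their total number. Two separate products reveal both counts. Can the retailer ever benefit from giving up immediate profit in exchange for the coarser data?

Theorem 1 of Ulu, Honhon, and Alptekinoğlu (2012), hereafter UHA, says that it cannot. In their finite-horizon model, consumers arrive independently of the assortment, and the firm learns their distribution over finitely many locations. The theorem makes two assertions. First, a firm that observes consumer locations earns at least as much in expectation as one that observes only sales and market size. Second, for the latter firm, a myopically optimal assortment is at least as good as any less informative assortment. The contribution of this note is a simpler proof of both assertions.

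The closest earlier arguments go through convexity. UHA show that the value functions are convex in the prior (their Proposition 1) and that finer observations raise the expectation of every convex function of the posterior (their Lemma 3). They then compare the two firms by induction. This route is standard for partially observed control problems. Convexity appears in Smallwood and Sondik (1973), and comparisons of observation quality appear in White and Harrington (1980) and Rieder (1991). The most compact version we know is that of Krishnamurthy (2017, Theorem VI.1), who quotes concavity of the optimal cost, writes each coarse posterior as a mixture of fine posteriors, and applies Jensen's inequality. See also Krishnamurthy (2018, Theorems 3.3 and 3.4).

A related literature concerns the "stock more" result for the censored newsvendor (Ding et al. 2002, Lu et al. 2008). Bensoussan et al. (2009) simplify its proof by rewriting the dynamic program in terms of unnormalized probabilities.

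Our proof rests on an older idea: a decision maker with more information can act as one with less would. This idea underlies the comparison of experiments (Blackwell 1951, 1953) and the nonnegative value of free information (Savage 1954, Good 1967). For dynamic versions, see Greenshtein (1996) and de Oliveira (2018). Mansour et al. (2016, Lemma 7.1) use it by imitating an entire policy. We claim neither this idea nor the principle that information has nonnegative value as new.

We apply the idea for one period at a time, directly to the recursions that define UHA's value functions. What matters is the choice of induction hypothesis. A comparison of two firms *with the same belief* does not carry over to the next period, because their beliefs then differ; convexity is what bridges this gap in UHA. We instead compare two firms such that *the data of one determine the data of the other*. This relation persists whenever they offer the same assortment to the same consumers. Both assertions are special cases of the resulting inequality.

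We describe the model in §2, prove the theorem in §3, and treat two extensions in §4. We conclude in §5.

## 2. Consumer Choice Model

Consumers are located at points of $Y=\{y_1<\dots<y_N\}$. An *assortment* $\mathbf a=(a_1,\dots,a_n)$, with $n\ge 0$, is a list of disjoint closed intervals with endpoints in $Y$. Consumers located in $a_i$ buy product $i$, and uncovered consumers buy nothing. The set $\mathcal A$ of assortments is finite.

Let $\theta=(\theta_1,\dots,\theta_N)$ be the distribution of consumer locations. In each period a market size $m$ is drawn, independently of $\theta$, from a known distribution with finite mean $\mu$. Then $m$ locations are drawn independently from $\theta$. The *taste vector* $\mathbf T\in\mathbb Z_+^N$ counts the consumers at each location. Given $\theta$, taste vectors in different periods are independent and identically distributed, and they do not depend on the assortments.

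The expected one-period profit is
$$
r(\mathbf a,\theta)=-fn+\mu\sum_{i=1}^n\Big(\bar p-\tfrac d2|a_i|-c\Big)\sum_{j:\,y_j\in a_i}\theta_j .
$$
Here $|a_i|$ is the length of $a_i$, $\bar p$ is the reservation price, $d$ is the transportation cost, and $f$ and $c$ are the fixed and unit costs. We use only that $r$ is bounded and measurable. For a prior $\pi$ on $\theta$, write $r(\mathbf a,\pi)=\int r(\mathbf a,\theta)\,\pi(d\theta)$.

Let $P(\mathbf a)$ be the partition of $Y$ whose blocks are the sets $a_i\cap Y$ and, if nonempty, the set of uncovered locations.

**Definition 1 (UHA).** Assortment $\mathbf a$ is *more informative* than $\mathbf b$, written $\mathbf a\succeq_I\mathbf b$, if every block of $P(\mathbf b)$ is a union of blocks of $P(\mathbf a)$. It is *strictly* more informative if also $P(\mathbf a)\ne P(\mathbf b)$.

## 3. Multiperiod Model with Learning

### 3.1. Observations and Beliefs

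In the *uncensored* case the firm observes the taste vector, and hence also $m=\sum_jT_j$. In the *censored* case it observes the market size and the sales $D_i=\sum_{j:\,y_j\in a_i}T_j$. The two observations are
$$
S^u(\mathbf a,\mathbf T)=\mathbf T,\qquad S^c(\mathbf a,\mathbf T)=(m,D_1,\dots,D_n).
$$

We say that one quantity *determines* another if the second is a function of the first. Knowing $S^c(\mathbf a,\mathbf T)$ is equivalent to knowing the number of consumers in each block of $P(\mathbf a)$, because the uncovered block contains $m-\sum_iD_i$ of them. Counts in a coarser partition are sums of counts in a finer one. Therefore
$$
\mathbf a\succeq_I\mathbf b\quad\Longrightarrow\quad S^c(\mathbf a,\mathbf T)\text{ determines }S^c(\mathbf b,\mathbf T).\tag{1}
$$

**Example 1.** Let $N=3$, $\mathbf a=([y_1,y_1],[y_2,y_2])$, and $\mathbf b=([y_2,y_3])$. A firm that offers $\mathbf a$ and observes $(m,D_1,D_2)$ knows that the same consumers would have bought $m-D_1$ units under $\mathbf b$.

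Let $\mathbb P_\pi$ denote the joint law of $(\theta,\mathbf T)$ when $\theta$ has prior $\pi$. For $e\in\{u,c\}$, the posterior $\Pi^e(\pi,\mathbf a,s)$ is the conditional law of $\theta$ under $\mathbb P_\pi$ given $S^e(\mathbf a,\mathbf T)=s$. Throughout, we omit observations of probability zero.

### 3.2. Dynamic Programming Recursion

Let $\delta\in[0,1]$ be the discount factor. For $e\in\{u,c\}$, set $v_0^e=0$. With $t\ge1$ periods remaining, set
$$
\begin{aligned}
v_t^e(\pi;\mathbf a)&=r(\mathbf a,\pi)+\delta\sum_s\mathbb P_\pi\big(S^e(\mathbf a,\mathbf T)=s\big)\,v_{t-1}^e\big(\Pi^e(\pi,\mathbf a,s)\big),\\
v_t^e(\pi)&=\max_{\mathbf a\in\mathcal A}v_t^e(\pi;\mathbf a).
\end{aligned}\tag{2}
$$
These are recursions (4) and (5) of UHA. Since $|v_t^e|\le t\sup|r|$, all sums and expectations below converge absolutely, even when the market size is unbounded.

Fix a prior $\pi$. Draw $\theta$ from $\pi$, and then draw the successive taste vectors $\mathbf T_1,\mathbf T_2,\dots$. All expectations below refer to this one experiment. A *record of the first $k$ periods* is any function $H$ of $(\mathbf T_1,\dots,\mathbf T_k)$; for $k=0$ it is a constant. Write $\pi_H$ for the conditional law of $\theta$ given $H$. Records take countably many values, so this is elementary conditioning.

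Let $H$ be such a record, and let $A$ be a random assortment determined by $H$. Averaging (2) gives
$$
\mathbb E\big[v_t^e(\pi_H;A)\big]=\mathbb E\big[r(A,\theta)\big]+\delta\,\mathbb E\Big[v_{t-1}^e\big(\pi_{(H,\,S^e(A,\mathbf T_{k+1}))}\big)\Big].\tag{3}
$$
To check this, condition on $H=h$, and let $\mathbf a$ and $\pi_h$ be the resulting values of $A$ and $\pi_H$. Because $\mathbf T_{k+1}$ is independent of $H$ given $\theta$, the pair $(\theta,\mathbf T_{k+1})$ has conditional law $\mathbb P_{\pi_h}$. Thus, writing $S=S^e(\mathbf a,\mathbf T_{k+1})$, the three ingredients of (2) at $(\pi_h,\mathbf a)$ are:

- the immediate profit, which equals $\mathbb E[r(\mathbf a,\theta)\mid H=h]$;
- the weight of $s$, which equals $\mathbb P(S=s\mid H=h)$;
- the posterior, which is the law of $\theta$ given $H=h$ and $S=s$.

Multiplying by $\mathbb P(H=h)$ and summing over $h$ yields (3).

### 3.3. Comparing Values and Optimal Assortments

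The following lemma compares two firms facing the same consumers. One holds the record $H$ and will receive censored observations. The other holds a record $G$ that is at least as detailed and will receive observations of either kind.

**Lemma 1.** *Let $t,k\ge0$ and $e\in\{u,c\}$. If $G$ and $H$ are records of the first $k$ periods and $G$ determines $H$, then*
$$
\mathbb E\big[v_t^e(\pi_G)\big]\ \ge\ \mathbb E\big[v_t^c(\pi_H)\big].
$$

**Proof.** We use induction on $t$, for all $k$, $G$, and $H$ at once. Both sides vanish at $t=0$. For $t\ge1$, choose for each value of $H$ an assortment $A$ that maximizes $v_t^c(\pi_H;\cdot)$. Then $A$ is determined by $H$, and hence by $G$. If both firms offer $A$, their records of the first $k+1$ periods are
$$
G'=\big(G,\,S^e(A,\mathbf T_{k+1})\big),\qquad H'=\big(H,\,S^c(A,\mathbf T_{k+1})\big).
$$
The record $G'$ determines $H'$: its first entry gives $H$ and $A$, and its second entry is either $\mathbf T_{k+1}$ or the second entry of $H'$. Consequently,
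$$
\begin{aligned}
\mathbb E[v_t^e(\pi_G)]
&\ge\mathbb E[v_t^e(\pi_G;A)]&&\text{by the maximum in (2)}\\
&=\mathbb E[r(A,\theta)]+\delta\,\mathbb E[v_{t-1}^e(\pi_{G'})]&&\text{by (3)}\\
&\ge\mathbb E[r(A,\theta)]+\delta\,\mathbb E[v_{t-1}^c(\pi_{H'})]&&\text{by induction}\\
&=\mathbb E[v_t^c(\pi_H)]&&\text{by (3) and the choice of }A.\qquad\square
\end{aligned}
$$

The theorem follows from two choices of records.

**Theorem 1 (UHA).** *In the model above, the following hold for every prior $\pi$ and every $t\ge1$.*

*(a) $v_t^u(\pi)\ge v_t^c(\pi)$.*

*(b) An assortment is optimal in the uncensored case if and only if it is myopically optimal, that is, it maximizes $r(\cdot,\pi)$. If $\mathbf a^*$ is such an assortment and $\mathbf a^*\succeq_I\mathbf a$, then*
$$
v_t^c(\pi;\mathbf a^*)-v_t^c(\pi;\mathbf a)\ \ge\ r(\mathbf a^*,\pi)-r(\mathbf a,\pi)\ \ge\ 0.\tag{4}
$$

**Proof.** For (a), apply Lemma 1 with $e=u$ and constant records.

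For (b), the sum in (2) does not depend on the assortment when $e=u$. This proves the first statement and the second inequality in (4). Now take $G=S^c(\mathbf a^*,\mathbf T_1)$ and $H=S^c(\mathbf a,\mathbf T_1)$. By (1), $G$ determines $H$. Hence (2) and Lemma 1 with $e=c$ give
$$
v_t^c(\pi;\mathbf a^*)-r(\mathbf a^*,\pi)=\delta\,\mathbb E[v_{t-1}^c(\pi_G)]\ge\delta\,\mathbb E[v_{t-1}^c(\pi_H)]=v_t^c(\pi;\mathbf a)-r(\mathbf a,\pi).\qquad\square
$$

UHA's conclusion about optimal assortments can be read off (4). If an assortment $\mathbf a$ with $\mathbf a^*\succeq_I\mathbf a$ is optimal under censoring, then both inequalities are equalities. In that case $\mathbf a^*$ is also optimal under censoring, and $\mathbf a$ is also myopically optimal. Therefore, *when ties are broken in favor of finer partitions, the optimal censored assortment is never strictly less informative than a myopically optimal one.* If the myopic optimum is unique, no tie-breaking rule is needed.

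Some convention on ties is implicit in UHA's statement as well, as the next example shows.

**Example 2.** Let $t=1$, $Y=\{0,1\}$, $m=1$, $\bar p=3$, $c=f=1$, and $d=4$, with a uniform prior. The assortment $([0,1])$ earns $-1$, and the other four assortments earn $0$. The empty assortment is therefore optimal, although it is strictly less informative than the myopically optimal assortment $([0,0])$.

### 3.4. Comparing Proofs

Table 1 lists the steps that each known technique requires when it is applied to Theorem 1, starting from the recursions (2). The first row is the route taken by UHA. The second and third rows are our accounts of how the other techniques in §1 apply to this model. Each route also needs the counting fact (1) in some form.

**Table 1.** Steps in a self-contained proof of Theorem 1.

| Technique | Steps |
|---|---|
| Convexity | Prove convexity by induction; express coarse posteriors as mixtures of fine ones; apply Jensen's inequality; prove (a) by a second induction. |
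| Unnormalized probabilities | Extend the recursion to finite measures; prove subadditivity by induction; split coarse likelihoods into fine ones; prove (a) by a second induction. |
| Imitation of whole policies | Define history-dependent policies and their profits; prove by induction that (2) bounds those profits and is attained; construct the imitating policy period by period. |
| This note | Average (2) to obtain (3); prove Lemma 1 by induction. |

## 4. Extensions

Lemma 1 uses only that $\mathcal A$ is finite, $r$ is bounded and measurable, and the censored observation is a function of the assortment and $\mathbf T$. The vectors $\mathbf T_k$ need only be countably valued, unaffected by the assortments, and independent and identically distributed given $\theta$. The informativeness order enters only through (1). Thus, for the two variants to which UHA explicitly extend their theorem (their §6), it suffices to check (1). In both variants, the uncensored firm observes $\mathbf T$.

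**Heterogeneous Reservation Prices.** Suppose each consumer independently has a high or low reservation price, with known probabilities. Let $\mathbf T$ count consumers by location and type. Each of finitely many assortments partitions $Y\times\{\text{high},\text{low}\}$ according to the purchase made, and the assortments are ordered by refinement of these partitions. Coarse counts are again sums of fine counts, so (1) and Theorem 1 hold. It does not matter whether the uncensored firm also sees the types: given the location counts, their distribution does not depend on $\theta$, so they leave its posterior unchanged.

**Unobserved Market Size.** Now let $S^c(\mathbf a,\mathbf T)=(D_1,\dots,D_n)$. Following UHA, strengthen $\mathbf a\succeq_I\mathbf b$ by also requiring $\mathbf a$ to cover every location that $\mathbf b$ covers. Each set $b_i\cap Y$ is then a union of covered blocks of $P(\mathbf a)$. Every sales figure under $\mathbf b$ is therefore a sum of sales figures under $\mathbf a$. Hence (1) and Theorem 1 hold for the strengthened order.

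## 5. Conclusion

Both parts of UHA's theorem come from one fact: a firm that can reconstruct another firm's data keeps that ability when it copies the other firm's assortment. Copying gives the two firms equal immediate profits, and induction compares their remaining profits. Stating the induction for records, rather than for a common prior, removes the need to study the shape of the value functions.
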